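\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}

\begin{document}
\title{Structural Calculi and MacNeille Completions for Lattices with
Order-Preserving Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Structural Calculi and MacNeille Completions}
\institute{}
\maketitle

\begin{abstract}
Motivated by the condition IA3 of Rough Concept Analysis, we determine which
varieties of bounded lattices with order-preserving operations have a
structural calculus. By this we mean a complete sequent calculus made of
display-style introduction rules and of structural rules which are valid in the
variety and keep each parameter on its side of the sequent. These are exactly
the varieties closed under MacNeille completions, and exactly those obtained by
forgetting the auxiliary types of a multi-type variety defined by Sahlqvist
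inequalities. The calculus can be taken to be cut-free, with finitely many
structural rules if the variety is finitely based. If the additional operations
are unary, each such variety is axiomatized, over lattices with
order-preserving operations, by two-variable inequalities patterned on IA3.
Exactly four varieties of Kent algebras with identity lax operators have a
structural calculus.
\end{abstract}

\section{Introduction}

The present paper takes up the programme of Greco, Jipsen, Manoorkar,
Palmigiano and Tzimoulis \cite{GJMPT}, who introduced {\em Kent algebras} as
the nondistributive rough algebras arising from Rough Concept Analysis
\cite{Kent}, and gave cut-free calculi for some of their varieties. Two
phenomena stand out in their work. Certain axioms acquire a good syntactic
shape only after the modal operators are factorized through auxiliary types.
Moreover, the strict form of the rough set law IA3 \cite{SSC} is not analytic
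inductive without distributivity, and is left without a rule. This leads us to
ask which axioms can be captured by structural rules at all, and which can be
brought into Sahlqvist shape by factorization. We answer both questions for
arbitrary varieties of bounded lattices with {\em order-preserving} operations.
Our main result (Theorem~\ref{thm:main}) is that both answers are the same:
the variety must be closed under MacNeille completions, and this suffices.

Earlier results concern syntactically delimited classes of axioms. Analytic
inductive axioms give rise to proper display calculi \cite{GMPTZ,GJLPT}, and
inductive axioms to calculi with higher-level rules \cite{DGP}. Ciabattoni,
Galatos and Terui \cite{CGT} proved that, for the class $\mathcal N_2$ of
substructural axioms, equivalence to analytic rules coincides with preservation
under MacNeille completions. Sufficient conditions for this preservation are
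given in \cite{GV,TV}. The closed varieties have been classified for lattices
\cite{Harding} and for Heyting algebras \cite{HB}. Our equivalence makes no
assumption on the shape of the axioms, and we know of no earlier one of this
kind. On the other hand, unlike \cite{CGT,DGP}, we exclude order-reversing
connectives (cf.~Remark~\ref{rem:negation}).

On the proof-theoretic side, our calculi share two features with those of
\cite{GJMPT}: the lattice connectives have structural counterparts, and the
display property is not required. We also let every structural connective occur
on either side of a sequent, always with its meaning in the given algebras. For
{\em any} variety in our setting, the valid structural rules derive exactly the
inequalities that hold in the completions of its members, and they do so
without cut (Theorem~\ref{thm:completions}).

On the algebraic side, the analysis of cut-free derivations has strong
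consequences for varieties closed under MacNeille completions. If the
additional operations have arity at most $n$, then axioms in $2n$ variables
suffice (Corollary~\ref{cor:variables}). Harding's theorem that no proper
nontrivial variety of lattices is closed \cite{Harding} is a special case.
Every term that preserves finite joins has a term-definable right adjoint
(Corollary~\ref{cor:adjoint}). Finally, for Kent algebras whose lax operators
are the identity, IA3 defines the only closed variety strictly between plain
lattices and the whole class (Theorem~\ref{thm:four}).

\section{Preliminaries}

In this section we fix our notation, which follows \cite{GJMPT,GW} for formal
contexts.

A {\em signature} $\mathcal L$ consists of disjoint sets $\mathcal F$ and
$\mathcal G$ of finitary function symbols. {\em Terms}, or {\em formulas}, are
built from variables using these symbols and $\top,\bot,\wedge,\vee$. For
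$n\geq 1$, we say that $\mathcal L$ is {\em $n$-ary} if every symbol in
$\mathcal F\cup\mathcal G$ has arity at most $n$. An {\em $\mathcal L$-algebra}
is a bounded lattice with an order-preserving operation for each symbol in
$\mathcal F\cup\mathcal G$. Normality is not assumed. A {\em variety} is the
class of all $\mathcal L$-algebras validating a given set of inequalities, and
it is {\em finitely based} if this set can be chosen finite.

For a formal context $(S,T,I)$, where $I\subseteq S\times T$, and for
$U\subseteq S$ and $W\subseteq T$, we put
\[U^\uparrow:=\{b\mid aIb\text{ for all }a\in U\},\qquad
W^\downarrow:=\{a\mid aIb\text{ for all }b\in W\}.\]
A {\em concept} is a pair $c=(\val{c},\descr{c})$ with
$\val{c}^\uparrow=\descr{c}$ and $\descr{c}^\downarrow=\val{c}$. The concepts
form a complete lattice. Meets are computed by intersecting the extensions
$\val{c}$, and joins by intersecting the intensions $\descr{c}$.

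\begin{definition}
An {\em $\mathcal L$-context} is a formal context $\mathbb P=(S,T,I)$ in which
each of $S$ and $T$ carries an arbitrary operation for each symbol in
$\mathcal F\cup\mathcal G\cup\{\top,\bot,\wedge,\vee\}$. Its {\em complex
algebra} $\mathbb P^+$ is its concept lattice, with the following operations
for $f\in\mathcal F$ and $g\in\mathcal G$:
\[\descr{f(\bar c)}:=\{f(\bar a)\mid a_i\in\val{c_i}\}^\uparrow,\qquad
\val{g(\bar c)}:=\{g(\bar b)\mid b_i\in\descr{c_i}\}^\downarrow.\]
\end{definition}
These operations are order-preserving, so $\mathbb P^+$ is an
$\mathcal L$-algebra.

\begin{definition}
The {\em MacNeille completion} of an $\mathcal L$-algebra $\mathbb A$ is
$\overline{\mathbb A}:=(\mathbb A,\mathbb A,\leq)^+$. For a variety
$\mathsf V$, let
$\overline{\mathsf V}:=\{\overline{\mathbb A}\mid\mathbb A\in\mathsf V\}$. We
call $\mathsf V$ {\em closed} if $\overline{\mathsf V}\subseteq\mathsf V$.
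\end{definition}
As usual, we regard $\mathbb A$ as a join-dense and meet-dense subalgebra of
$\overline{\mathbb A}$. Then
\[f(\bar c)=\bigvee\{f(\bar a)\mid \bar a\leq\bar c\},\qquad
g(\bar c)=\bigwedge\{g(\bar b)\mid \bar c\leq\bar b\},\]
where $\bar a$ and $\bar b$ range over $\mathbb A$. These are the lower and
upper extensions of \cite{TV}. The division of the symbols into $\mathcal F$
and $\mathcal G$ records which extension is used, and our results hold for
every such division.

\section{Motivation: the condition IA3 on Kent algebras}\label{sec:motivation}

A {\em Kent algebra} (an abstract Kent algebra in \cite{GJMPT}) is a bounded
lattice with adjoint pairs $\Diamond_s\dashv\Box_s$ and
$\Diamond_\ell\dashv\Box_\ell$ such that $\Diamond_s,\Box_\ell$ are closure
operators and $\Box_s,\Diamond_\ell$ are interior operators. The two pairs
model the strict and the lax approximations of formal concepts. We put the
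diamonds in $\mathcal F$ and the boxes in $\mathcal G$.

The condition IA3$_s$ says that $\Box_sa\leq\Box_sb$ and
$\Diamond_sa\leq\Diamond_sb$ imply $a\leq b$. It can be written as the
quasi-inequality on the left below, or equivalently as the inequality on the
right (cf.~Lemma~\ref{lem:anchored}):
\begin{equation}\label{eq:ia3}
\frac{x\leq\Diamond_s y\qquad\Box_s x\leq y}{x\leq y}
\qquad\qquad
p\wedge\Diamond_s q\leq\Box_s p\vee q.
\end{equation}
In the premises, $\Diamond_s$ and $\Box_s$ occur in positions from which their
arguments cannot be displayed. Still, the quasi-inequality has two good
properties. The variable $x$ occurs only on the left and $y$ only on the right,
and each premise has a single variable as one of its sides. We will see that
quasi-inequalities with these two properties suffice to capture every closed
variety.

\section{Complex algebras of pairs of subalgebras}

This section contains the algebraic construction on which our results rest. It
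extends Harding's theorem that every lattice embeds into the MacNeille
completion of a distributive lattice \cite{Harding}.

\begin{proposition}\label{prop:pairs}
Let $\mathbb S$ and $\mathbb T$ be subalgebras of an $\mathcal L$-algebra
$\mathbb B$. Then $(\mathbb S,\mathbb T,\leq)^+$ embeds into
$\overline{\mathbb C}$ for some subalgebra $\mathbb C$ of a power of
$\mathbb B$.
\end{proposition}
\begin{proof}
Let $\mathbb C$ consist of the order-preserving maps
$\varphi:\mathcal P(\mathbb N)\to\mathbb B$ such that
\[\varphi(\mathbb N)\in\mathbb S,\qquad\varphi(\varnothing)\in\mathbb T,\]
and such that, for some finite $F\subseteq\mathbb N$, we have
$\varphi(Z)=\varphi(Z\cap F)$ for all $Z$. Since all operations are
order-preserving, $\mathbb C$ is a subalgebra of
$\mathbb B^{\mathcal P(\mathbb N)}$. For $a\in\mathbb S$, $b\in\mathbb T$ and
$m\in\mathbb N$, it contains the maps
\[a_{[m]}(Z):=\begin{cases}a&\text{if }m\in Z\\ \bot&\text{otherwise,}\end{cases}
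\qquad
b^{[m]}(Z):=\begin{cases}\top&\text{if }m\in Z\\ b&\text{otherwise.}\end{cases}\]
We claim that the following are equivalent for $U\subseteq\mathbb S$ and
$\psi\in\mathbb C$:
\begin{itemize}
\item[(a)] $\psi(\varnothing)\in U^\uparrow$;
\item[(b)] $\varphi\leq\psi$ for every $\varphi\in\mathbb C$ with
$\varphi(\mathbb N)\in U$;
\item[(c)] $a_{[m]}\leq\psi$ for all $a\in U$ and $m\in\mathbb N$.
\end{itemize}
Under (a), for $\varphi$ as in (b) we have
$\varphi(Z)\leq\varphi(\mathbb N)\leq\psi(\varnothing)\leq\psi(Z)$ for all $Z$.
Clearly (b) implies (c). Under (c), choose $m$ with
$\psi(\{m\})=\psi(\varnothing)$. Then
$a=a_{[m]}(\{m\})\leq\psi(\varnothing)$ for all $a\in U$, which is (a). The
dual claim, about lower bounds and subsets of $\mathbb T$, is proved by
evaluating $b^{[m]}$ at $\mathbb N\setminus\{m\}$.

By the claim and its dual, for each concept $c$ of
$(\mathbb S,\mathbb T,\leq)$ the pair
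\[e(c):=\big(\{\varphi\mid\varphi(\mathbb N)\in\val{c}\},\
\{\psi\mid\psi(\varnothing)\in\descr{c}\}\big)\]
is a concept of $(\mathbb C,\mathbb C,\leq)$. The map $e$ is injective, because
$a\in\val{c}$ iff $a_{[0]}\in\val{e(c)}$. It preserves all meets and joins,
because inverse images preserve intersections.

Let $f\in\mathcal F$, and put
\[U:=\{f(\bar a)\mid a_i\in\val{c_i}\},\qquad
J:=\{f(\bar\varphi)\mid\varphi_i\in\val{e(c_i)}\}.\]
Every $\varphi\in J$ satisfies $\varphi(\mathbb N)\in U$. Moreover, if
$a_i\in\val{c_i}$ for all $i$, then
$f(\bar a)_{[m]}\leq f((a_1)_{[m]},\ldots,(a_k)_{[m]})\in J$. So, by the claim,
$\psi$ is an upper bound of $J$ iff
$\psi(\varnothing)\in U^\uparrow=\descr{f(\bar c)}$. This says that $e$
preserves $f$. The case of $g\in\mathcal G$ is dual.\qed
\end{proof}

\section{Multi-type presentations of varieties}\label{sec:multi}

In \cite{GJMPT}, each modal operator of a Kent algebra is factorized into
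adjoint maps to and from a kernel. In this section we do the same for arbitrary
terms.

A {\em heterogeneous signature} consists of a set of types, one of which is the
{\em main} type, and a set of pairs of symbols $\Diamond:\sigma\to\sigma'$ and
$\Box:\sigma'\to\sigma$, where $\sigma$ and $\sigma'$ are types. A {\em
heterogeneous algebra} $\mathbb H$ interprets each type as a bounded lattice
and each pair as an adjunction $\Diamond\dashv\Box$. In this language, the
Sahlqvist inequalities of \cite{CP} take the following form.

\begin{definition}
An inequality is {\em Sahlqvist} if its variables can be split into two lists
$\bar p$ and $\bar q$ such that:
\begin{itemize}
\item on the left-hand side, no variable of $\bar p$ is in the scope of a
$\vee$ or a diamond which is itself in the scope of a $\wedge$ or a box;
\item on the right-hand side, no variable of $\bar q$ is in the scope of a
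$\wedge$ or a box which is itself in the scope of a $\vee$ or a diamond.
\end{itemize}
\end{definition}

\begin{definition}\label{def:presentation}
A {\em Sahlqvist presentation} of a variety $\mathsf V$ consists of a
heterogeneous signature, a set $\Sigma$ of Sahlqvist inequalities, and, for
each $f\in\mathcal F$ and $g\in\mathcal G$ of arity $k$, terms of the forms
\[f^\tau=\Diamond_0(\Box_1p_1\wedge\dots\wedge\Box_kp_k),\qquad
g^\tau=\Box_0(\Diamond_1p_1\vee\dots\vee\Diamond_kp_k),\]
with variables and values of the main type. The connectives used may depend on
$f$ and $g$. We require that
\[\mathsf V=\{\mathbb H_+\mid\mathbb H\models\Sigma\},\]
where $\mathbb H_+$ is the main lattice of $\mathbb H$ with the operations
$f^\tau$ and $g^\tau$.
\end{definition}
Unlike in \cite{GJMPT}, we do not ask that $\mathbb H$ be recoverable from
$\mathbb H_+$. A variety of Kent algebras defined by Sahlqvist inequalities,
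such as \eqref{eq:ia3}, has a presentation with a single type. Indeed, the
interior and closure axioms are Sahlqvist, and we can add one more adjoint pair
and force it to be the identity.

The next proposition adapts the argument of Givant and Venema \cite{GV}.

\begin{proposition}\label{prop:sahlqvist}
Every variety with a Sahlqvist presentation is closed.
\end{proposition}
\begin{proof}
Let $\mathbb H\models\Sigma$. Form $\overline{\mathbb H}$ by completing each
lattice, and taking the lower extensions of the diamonds and the upper
extensions of the boxes. Adjunctions are preserved, since both
$\Diamond c\leq d$ and $c\leq\Box d$ say that $\Diamond a\leq b$ for all
$a\leq c$ and $b\geq d$ in $\mathbb H$. It suffices to show that
$\overline{\mathbb H}\models\Sigma$ and
$(\overline{\mathbb H})_+=\overline{\mathbb H_+}$.

Let $\beta(\bar p,\bar q)$ be built with $\wedge$ and boxes from variables in
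$\bar p$ and terms not containing any of $\bar p$. Let $\bar c,\bar d$ be in
$\overline{\mathbb H}$, and let $a$ be in $\mathbb H$. We claim that
\begin{equation}\label{eq:minimal}
a\leq\beta(\bar c,\bar d)\quad\text{implies}\quad
a\leq\beta(\bar c',\bar d)\text{ for some }\bar c'\leq\bar c
\text{ in }\mathbb H.
\end{equation}
We argue by induction on $\beta$. For $\beta=p_i$, take $a$ in position $i$ and
$\bot$ elsewhere. For a term without $\bar p$, take $\bot$ everywhere. For a
meet, take the join of the two tuples obtained. For $\Box\beta'$, apply the
induction hypothesis to $\Diamond a\leq\beta'(\bar c,\bar d)$.

Distributing diamonds over joins and boxes over meets splits a Sahlqvist
inequality into inequalities $\Diamond^*\beta\leq\Box^*\gamma$. Here
$\Diamond^*$ and $\Box^*$ are possibly empty strings of diamonds and of boxes,
$\beta$ is as above, and $\gamma$ has the dual form with respect to $\bar q$.
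Let $a\leq\beta(\bar c,\bar d)$ and $\gamma(\bar c,\bar d)\leq b$, with $a,b$
in $\mathbb H$. Choose $\bar c'\leq\bar c$ by \eqref{eq:minimal}, and
$\bar d'\geq\bar d$ by its dual. By monotonicity and validity in $\mathbb H$,
\[\Diamond^*a\leq\Diamond^*\beta(\bar c',\bar d')\leq
\Box^*\gamma(\bar c',\bar d')\leq\Box^*b.\]
Taking the join over all such $a$ and the meet over all such $b$ gives
$\Diamond^*\beta(\bar c,\bar d)\leq\Box^*\gamma(\bar c,\bar d)$.

Finally, $f^\tau(\bar c)$ is the join of the elements $\Diamond_0a$ with $a$ in
$\mathbb H$ and $a\leq\bigwedge_i\Box_ic_i$. By \eqref{eq:minimal}, it is
therefore the join of the elements $f^\tau(\bar c')$ with $\bar c'\leq\bar c$
in $\mathbb H$. The case of $g^\tau$ is dual.\qed
\end{proof}

For the converse we will need the following factorization. Let $\mathbb A$ be
an $\mathcal L$-algebra, and let $u$ be a term whose variables are exactly
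$z_1,\ldots,z_k$. The {\em lower kernel} of $u$ is
\[\mathbb A_u:=\{(a_0,a_1,\ldots,a_k)\in\mathbb A^{k+1}\mid
a_0\leq u(a_1,\ldots,a_k)\}.\]
It is the image of the interior operator on $\mathbb A^{k+1}$ which replaces
$a_0$ by $a_0\wedge u(a_1,\ldots,a_k)$, and hence it is a bounded lattice. For
$0\leq i\leq k$, the $i$th projection $\Diamond_{u,i}:\mathbb A_u\to\mathbb A$
has a right adjoint $\Box_{u,i}$. This adjoint sends $a$ to the interior of the
tuple with $a$ in position $i$ and $\top$ elsewhere. The meet
$\Box_{u,1}a_1\wedge\dots\wedge\Box_{u,k}a_k$ is the greatest element of
$\mathbb A_u$ whose last $k$ coordinates are below $\bar a$, namely
$(u(\bar a),\bar a)$. Therefore the term
\[u^\flat:=\Diamond_{u,0}(\Box_{u,1}z_1\wedge\dots\wedge\Box_{u,k}z_k)\]
defines the same operation as $u$. Dually, the {\em upper kernel}
$\{(a_0,\bar a)\mid u(\bar a)\leq a_0\}$ yields a term $u^\sharp$, a box
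applied to a join of diamonds, which also defines $u$.

Let $\mathbb A^*$ be the heterogeneous algebra consisting of the lattice of
$\mathbb A$, the two kernels of each term, and these adjoint pairs. With
$f^\tau:=f(z_1,\ldots,z_k)^\flat$ and $g^\tau:=g(z_1,\ldots,z_k)^\sharp$, we
have $(\mathbb A^*)_+=\mathbb A$.

\section{Structural calculi for the logics of closed varieties}

We now introduce the calculi and prove the main theorem. Each connective $o$,
including $\top,\bot,\wedge,\vee$, has a structural counterpart $\tilde o$.
{\em Structures} $X,Y,\ldots$ are built from formulas $A,B,\ldots$ by means of
the structural connectives. The formulas from which a structure is built are
its {\em leaves}. For a term $u$, we write $\tilde u$ for the result of
replacing each connective by its structural counterpart.

The basic calculus $\mathrm D$ has the following rules. As in display logic
\cite{Belnap} and basic logic \cite{SBF}, the principal formula always occupies
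a whole side of the sequent.
\begin{itemize}
\item Identity and cut:
\[p\vdash p\qquad\qquad\frac{X\vdash A\qquad A\vdash Y}{X\vdash Y}\]
\item Left logical rules, for $f\in\mathcal F$ and $g\in\mathcal G$:
\[\bot\vdash Y\qquad\frac{A_i\vdash Y}{A_1\wedge A_2\vdash Y}\qquad
\frac{A_1\vdash Y\qquad A_2\vdash Y}{A_1\vee A_2\vdash Y}\]
\[\frac{\tilde f(\bar A)\vdash Y}{f(\bar A)\vdash Y}\qquad
\frac{A_1\vdash Y_1\ \cdots\ A_k\vdash Y_k}{g(\bar A)\vdash\tilde g(\bar Y)}\]
\item Right logical rules, for $f\in\mathcal F$ and $g\in\mathcal G$:
\[X\vdash\top\qquad\frac{X\vdash A_i}{X\vdash A_1\vee A_2}\qquad
\frac{X\vdash A_1\qquad X\vdash A_2}{X\vdash A_1\wedge A_2}\]
\[\frac{X\vdash\tilde g(\bar A)}{X\vdash g(\bar A)}\qquad
\frac{X_1\vdash A_1\ \cdots\ X_k\vdash A_k}{\tilde f(\bar X)\vdash f(\bar A)}\]
\end{itemize}

\begin{definition}
A {\em structural rule} is a scheme
\[\frac{\tilde s_1(\bar X)\vdash\tilde t_1(\bar Y)\quad\cdots\quad
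\tilde s_m(\bar X)\vdash\tilde t_m(\bar Y)}
{\tilde u(\bar X)\vdash\tilde v(\bar Y)}\qquad(m\geq0),\]
where $\bar X=X_1,\ldots,X_k$ and $\bar Y=Y_1,\ldots,Y_l$ are disjoint lists of
structural variables, all of which occur in the conclusion. Its {\em width} is
$\max(k,l)$. It is {\em anchored} if one side of each premise is a variable. It
is {\em valid} in an $\mathcal L$-context $(S,T,I)$ if, for all $\bar a$ in $S$
and $\bar b$ in $T$, the conditions $s_i(\bar a)\,I\,t_i(\bar b)$ together imply
$u(\bar a)\,I\,v(\bar b)$. It is valid in an algebra $\mathbb A$ if it is valid
in $(\mathbb A,\mathbb A,\leq)$.
\end{definition}
These rules are more general than those of proper display calculi: all
connectives may occur on both sides, and variables may be repeated in the
conclusion. Cut-free derivations still have the subformula property.

We write $\mathrm D[\mathcal R]$ for the extension of $\mathrm D$ by a set
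$\mathcal R$ of structural rules, and $\mathcal R(\mathsf V)$ for the set of
all structural rules valid in $\mathsf V$. Under the {\em direct reading} of
each $\tilde o$ as $o$, the calculus $\mathrm D[\mathcal R]$ is clearly sound
on every algebra validating $\mathcal R$.

\begin{definition}\label{def:calculus}
$\mathrm D[\mathcal R]$ is a {\em structural calculus for} $\mathsf V$ if
$\mathcal R\subseteq\mathcal R(\mathsf V)$ and $A\vdash B$ is derivable
whenever $\mathsf V\models A\leq B$. It is {\em cut-free} if all these sequents
are derivable without cut.
\end{definition}
Thus every structural connective is interpreted in the algebras of $\mathsf V$.
A calculus using adjoints which these algebras lack counts here as a calculus
for an expansion of $\mathsf V$.

\begin{example}
Let $C:=p\wedge\Diamond_sq$ and $E:=\Box_sp\vee q$. From $q\vdash q$ we derive
$q\vdash E$, and then $\tilde\Diamond_sq\vdash\tilde\Diamond_sE$ by the
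structural rule expressing monotonicity. Two left rules now give
$C\vdash\tilde\Diamond_sE$. Dually we derive $\tilde\Box_sC\vdash E$. The rule
in \eqref{eq:ia3} then yields $C\vdash E$.
\end{example}

Given an anchored rule, let $t^i(\bar q)$ be the meet of the terms $t(\bar q)$
such that $X_i\vdash\tilde t(\bar Y)$ is a premise. Let $s^j(\bar p)$ be the
join of the terms $s(\bar p)$ such that $\tilde s(\bar X)\vdash Y_j$ is a
premise. Empty meets are $\top$ and empty joins are $\bot$.

\begin{lemma}\label{lem:anchored}
An anchored rule is valid in an $\mathcal L$-algebra iff the following
inequality is:
\begin{equation}\label{eq:shape}
u\big(p_1\wedge t^1(\bar q),\ldots,p_k\wedge t^k(\bar q)\big)\leq
v\big(s^1(\bar p)\vee q_1,\ldots,s^l(\bar p)\vee q_l\big).
\end{equation}
\end{lemma}
\begin{proof}
Given values $\bar p,\bar q$, put $a_i:=p_i\wedge t^i(\bar q)$ and
$b_j:=s^j(\bar p)\vee q_j$. Since $\bar a\leq\bar p$ and $\bar q\leq\bar b$,
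the tuples $\bar a,\bar b$ satisfy the premises. So the rule implies
\eqref{eq:shape}. Conversely, if $\bar p,\bar q$ satisfy the premises, then
$\bar a=\bar p$ and $\bar b=\bar q$, so \eqref{eq:shape} gives the
conclusion.\qed
\end{proof}

A derivation in $\mathrm D[\mathcal R(\mathsf V)]$ is {\em normal} if it is
cut-free and each structural inference instantiates an anchored rule by
replacing $\bar X$ with pairwise distinct formulas and $\bar Y$ with pairwise
distinct formulas. The properties of the calculi used in the next two proofs
are established in the appendix.

\begin{theorem}\label{thm:completions}
For any variety $\mathsf V$ of $\mathcal L$-algebras and formulas $A,B$, the
following are equivalent:
\begin{enumerate}
\item $\overline{\mathsf V}\models A\leq B$;
\item $A\vdash B$ is derivable in $\mathrm D[\mathcal R(\mathsf V)]$;
\item $A\vdash B$ has a normal derivation in
$\mathrm D[\mathcal R(\mathsf V)]$.
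\end{enumerate}
If $\mathcal L$ is $n$-ary, the structural rules in such a normal derivation
have width at most $n$.
\end{theorem}
\begin{proof}
Item 3 trivially implies 2, and 2 implies 1 by Lemma~\ref{lem:sound}(i).
Proposition~\ref{prop:complete} and Lemma~\ref{lem:normal} show that 1 implies
3, and give the bound on the width.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For any variety $\mathsf V$ of bounded lattices with order-preserving
operations, the following are equivalent:
\begin{enumerate}
\item $\mathsf V$ is closed under MacNeille completions;
\item $\mathsf V$ has a structural calculus;
\item $\mathsf V$ has a cut-free structural calculus whose structural rules are
anchored, and have width at most $n$ if $\mathcal L$ is $n$-ary;
\item $\mathsf V$ has a Sahlqvist presentation.
\end{enumerate}
If these hold and $\mathsf V$ is finitely based, then finitely many structural
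rules suffice in item 3. If moreover $\mathcal L$ is finite, then finitely many
types, connectives and inequalities suffice in item 4.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:completions}, 1 implies 3 and 2 implies 1. Trivially, 3
implies 2. Propositions~\ref{prop:sahlqvist} and \ref{prop:conservative} give
the equivalence of 1 and 4, together with the last claim.

Let $\mathsf V$ be closed and finitely based. We may assume that, in its
axioms, no occurrence of a symbol of $\mathcal F\cup\mathcal G$ has two
identical arguments. Indeed, working from the inside out, we can replace each
argument $C$ by $C\wedge\top\wedge\dots\wedge\top$, with a suitable number of
conjuncts. Fix a normal derivation of each axiom, and let $\mathcal R$ be the
finite set of anchored rules used. These rules are valid in the syntactic
context $\mathbb W_{\mathcal R}$ of Section~\ref{ssec:complete}. By
Lemma~\ref{lem:sound}(ii), the algebra $\mathbb W_{\mathcal R}^+$ validates the
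axioms, and so belongs to $\mathsf V$. By Lemma~\ref{lem:okada}, every
inequality valid in $\mathsf V$ therefore has a cut-free derivation in
$\mathrm D[\mathcal R]$.\qed
\end{proof}

We draw three consequences whose statements do not mention calculi.

\begin{corollary}\label{cor:variables}
If $\mathcal L$ is $n$-ary, every closed variety is axiomatized, relative to
all $\mathcal L$-algebras, by inequalities \eqref{eq:shape} in at most $2n$
variables. For $n=1$, these have the form
\begin{equation}\label{eq:unary}
u(p\wedge t(q))\leq v(s(p)\vee q),
\end{equation}
where $s,t,u,v$ are terms in at most one variable.
\end{corollary}
\begin{proof}
Take the inequalities corresponding to the rules in item 3 of
Theorem~\ref{thm:main}. By Lemma~\ref{lem:anchored}, they hold in $\mathsf V$,
and any algebra in which they hold validates the rules. By the direct reading,
such an algebra belongs to $\mathsf V$.\qed
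\end{proof}
In particular, a nontrivial closed variety of bounded lattices contains all
bounded lattices, because the two-generated ones are distributive. This
recovers the classification in \cite{Harding}.

\begin{remark}\label{rem:negation}
Corollary~\ref{cor:variables} fails if an order-reversing operation is allowed.
Let $MO_k$ be the ortholattice of height two with $2k$ atoms. The variety
generated by $MO_2$ is closed under MacNeille completions, as is every variety
generated by a finite orthomodular lattice \cite{BGHR}. It contains all
two-generated subalgebras of $MO_3$, but by J\'onsson's lemma it does not
contain the simple algebra $MO_3$.
\end{remark}

\begin{corollary}\label{cor:adjoint}
Let $\mathsf V$ be closed, and suppose that in $\mathsf V$ the term
$u(p,\bar z)$ preserves $\bot$ and $\vee$ as a function of $p$. Then there is a
term $r$ in one variable such that, in $\mathsf V$,
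\[u(p,\bar z)\leq y\quad\text{iff}\quad p\leq r(y).\]
Hence $u$ does not depend on $\bar z$. In particular, an operation of arity at
least two which preserves $\bot$ and $\vee$ in each coordinate is constantly
$\bot$.
\end{corollary}
\begin{proof}
Put $E:=u(p,\bar z)\vee u(q,\bar z)$, and take a cut-free derivation of
$u(p\vee q,\bar z)\vdash E$ in $\mathrm D[\mathcal R(\mathsf V)]$. Follow each
branch upwards, stopping at the first inference, if any, which introduces $E$
on the right or $p\vee q$ on the left. In each sequent visited, every leaf of
the succedent is $E$, and every leaf of the antecedent is $u'(p\vee q,\bar z)$
for a subterm $u'$ of $u$. So its direct reading has the form
$s(p\vee q,\bar z)\leq t(E)$, where $t$ has at most one variable.

Let $r$ be the meet of the terms $t$ at the stops which introduce $p\vee q$. At
such a stop $p\vee q\leq t(E)$ is valid, and putting $q:=p$ gives
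$p\leq t(u(p,\bar z))$. Hence $p\leq r(u(p,\bar z))$.

We claim that $\mathsf V\models s(r(y),\bar z)\leq t(y)$ for each sequent
visited. At a stop introducing $p\vee q$, this holds by the choice of $r$. At a
stop introducing $E$, the premise gives, say,
$s(p\vee q,\bar z)\leq u(p,\bar z)$. Putting $p:=\bot$ and $q:=r(y)$, we get
$s(r(y),\bar z)\leq\bot$. Every other inference visited is structural or a left
logical inference. It remains an instance of the same rule when $p\vee q$ is
replaced by $r(y)$ in the antecedents and $E$ by $y$ in the succedents. The
claim follows by induction.

At the root we obtain $u(r(y),\bar z)\leq y$, which completes the adjunction.
The remaining assertions follow from the uniqueness of left adjoints.\qed
\end{proof}

Recall that a variety has the {\em finite embeddability property} if every
finite partial subalgebra of a member embeds into a finite member.

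\begin{corollary}\label{cor:fep}
Let $\mathcal L$ be finite and unary, and let $\mathsf V$ be a closed variety
whose free algebra on one generator is finite. Then $\mathsf V$ is finitely
based, has finitely many closed subvarieties, and has the finite embeddability
property. Hence its universal theory is decidable.
\end{corollary}
\begin{proof}
Finitely many identities of $\mathsf V$ describe the operation tables of its
free algebra on one generator. Modulo these, there are only finitely many
inequalities \eqref{eq:unary}. The first two claims now follow from
Corollary~\ref{cor:variables}.

Let $P$ be a finite nonempty subset of $\mathbb A\in\mathsf V$. Let
$\mathbb S\subseteq\mathbb A^{P\times P}$ consist of the maps whose value at
$(a,b)$ depends only on $a$ and lies in the subalgebra generated by $a$. Define
$\mathbb T$ likewise, using $b$. Both are finite subalgebras, so
$(\mathbb S,\mathbb T,\leq)^+$ is a finite member of $\mathsf V$ by
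Proposition~\ref{prop:pairs}. For $a\in P$, regarded as a constant map, put
\[c_a:=(\{\varphi\in\mathbb S\mid\varphi\leq a\},\
\{\psi\in\mathbb T\mid a\leq\psi\}).\]
Let $\varphi_a\in\mathbb S$ be $a$ on $\{a\}\times P$ and $\bot$ elsewhere. For
$\psi\in\mathbb T$, we have $\varphi_a\leq\psi$ iff $a\leq\psi$. This and its
dual show that $c_a$ is a concept. Since $\varphi_a\in\val{c_b}$ iff $a\leq b$,
the map $a\mapsto c_a$ is injective. It clearly preserves the constants, meets
and joins which lie in $P$. If $f\in\mathcal F$ and $f(a)\in P$, then
$f(\varphi)\leq f(a)$ for all $\varphi\in\val{c_a}$, while
$f(\varphi_a)\leq\psi$ implies $f(a)\leq\psi$. Hence $f(c_a)=c_{f(a)}$. The
case of $\mathcal G$ is dual.\qed
\end{proof}

\section{Closed varieties of strict Kent algebras}

We now return to Rough Concept Analysis. Call a Kent algebra {\em strict} if
$\Box_\ell$ and $\Diamond_\ell$ are the identity, and write $\Box,\Diamond$ for
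$\Box_s,\Diamond_s$. These are precisely the algebras called K-IA3$_\ell$ in
\cite{GJMPT}, since in any Kent algebra $a$ and $\Box_\ell a$ have the same lax
approximations. Consider the varieties
\[\mathsf K_0\subset\mathsf K_1\subset\mathsf K_2\subset\mathsf K_3.\]
Here $\mathsf K_3$ consists of all strict Kent algebras, $\mathsf K_2$ of those
validating \eqref{eq:ia3}, $\mathsf K_1$ of those validating $\Box p=p$, and
$\mathsf K_0$ is trivial.

Let $\mathbf 3$ be the chain $0<\frac12<1$ with $\Box\frac12=0$ and
$\Diamond\frac12=1$. It belongs to $\mathsf K_2\setminus\mathsf K_1$. The
four-element chain in which only the bounds are fixed by $\Box$ and $\Diamond$
belongs to $\mathsf K_3\setminus\mathsf K_2$.

\begin{theorem}\label{thm:four}
For any variety $\mathsf V$ of strict Kent algebras, $\overline{\mathsf V}$
generates the least $\mathsf K_i$ containing $\mathsf V$. Hence
$\mathsf K_0,\ldots,\mathsf K_3$ are exactly the varieties of strict Kent
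algebras which satisfy the conditions of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Each $\mathsf K_i$ is closed by Proposition~\ref{prop:sahlqvist}. Let $i$ be
least with $\mathsf V\subseteq\mathsf K_i$, so that
$\overline{\mathsf V}\subseteq\mathsf K_i$. By Theorem~\ref{thm:completions}
and the direct reading, it suffices to show that every anchored rule $\rho$ of
width at most one which is valid in $\mathsf V$ is valid in $\mathsf K_i$.

For $i=0$ this is clear. For $i=1$, the variety $\mathsf V$ contains all
distributive members of $\mathsf K_1$. Hence it contains all two-generated
members, which is enough.

Let $i\geq2$. Some member of $\mathsf V$ has an element $a$ with
$\Box a\neq a$, and then $\Diamond a\neq a$ by adjunction. The subalgebra
$\bot\leq\Box a<a<\Diamond a\leq\top$ maps onto $\mathbf 3$, so
$\mathbf 3\in\mathsf V$.

In $\mathsf K_3$, every term in $x$ equals one of
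$\bot,\Box x,x,\Diamond x,\top$. Moreover, if $d$ is fixed by $\Box$ and
$\Diamond$, then $x\leq d$ iff $\Diamond x\leq d$, and $d\leq y$ iff
$d\leq\Box y$. So each sequent of $\rho$ is valid in $\mathsf K_3$, or is
equivalent to $x\leq y$, or is equivalent to one of the nine conditions
$s(x)\leq t(y)$ with $s$ and $t$ taken from the following tables:
\[\begin{array}{c|ccc}
s(x)&\ \top\ &\ \Diamond x\ &\ \Box x\ \\ \hline
a_s&0&\frac12&1
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
t(y)&\ \bot\ &\ \Box y\ &\ \Diamond y\ \\ \hline
b_t&1&\frac12&0
\end{array}\]
In $\mathbf 3$, the condition $s(x)\leq t(y)$ fails exactly when $x\geq a_s$
and $y\leq b_t$. If another of the nine conditions, $s'(x)\leq t'(y)$, fails at
$(a_s,b_t)$, then $s\leq s'$ and $t'\leq t$. If $x\leq y$ fails at $(a_s,b_t)$,
then $s(x)\leq t(y)$ is one of $\Diamond x\leq\Diamond y$, $\Box x\leq\Box y$
and $\Box x\leq\Diamond y$. Thus every condition which fails at $(a_s,b_t)$
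implies $s(x)\leq t(y)$ in $\mathsf K_3$. Consequently, a rule of width at most
one which is valid in $\mathbf 3$, and has one of the nine conditions as its
conclusion, is valid in $\mathsf K_3$.

It remains to consider the case in which the conclusion of $\rho$ is
$x\leq y$. By what was just shown, its premises imply $\Box x\leq\Box y$ and
$\Diamond x\leq\Diamond y$ in $\mathsf K_3$. So $\rho$ is valid in
$\mathsf K_2$. Suppose that it is not valid in $\mathsf K_3$. Then no premise
implies $x\leq y$ there. Since $\rho$ is anchored, each premise is therefore
valid, or equivalent to $x\leq\Diamond y$, or equivalent to $\Box x\leq y$.
Hence $\rho$ implies \eqref{eq:ia3}, and so $i=2$.\qed
\end{proof}

This theorem gives a semantic reason for the axioms chosen in \cite{GJMPT}. The
lattices of Pawlak's rough sets, with their two approximation operators, are
products of copies of $\mathbf 3$ and of its two-element subalgebra. So they
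generate the same variety as $\mathbf 3$, and the completions of the members of
this variety generate $\mathsf K_2$. The laws of rough sets in this language
which survive completion are therefore exactly the consequences of the strict
Kent axioms and IA3$_s$.

Two laws which do not survive are the law IA2 of \cite{SSC} and the quantifier
law:
\[\Box(p\vee q)\leq\Box p\vee\Box q,\qquad
\Diamond p\wedge\Diamond q\leq\Diamond(p\wedge\Diamond q).\]
Both hold in $\mathbf 3$. Now take the lattice $M_3$ with atoms $a,b,c$, let
$\Box c=\bot$ and $\Diamond c=\top$, and let all other elements be fixed. This
algebra belongs to $\mathsf K_2$, and both laws fail in it for $p=c$ and $q=a$.
An intersection of closed varieties is closed, so Theorem~\ref{thm:four} can be
applied after intersecting with $\mathsf K_3$. It follows that no variety of
Kent algebras which contains $\mathbf 3$ and validates one of these laws has a
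structural calculus in the sense of Definition~\ref{def:calculus}.

The four varieties $\mathsf K_i$ are defined by Sahlqvist inequalities in the
original language. We leave open whether auxiliary types can be avoided for all
closed varieties of Kent algebras.

\appendix

\section{Properties}

In this appendix, $\mathsf V$ is an arbitrary variety of $\mathcal L$-algebras.
For each formula $A$ we fix distinct new variables $x_A,y_A,z_A$. For a
structure $X$, we write $X^x$ for the term obtained by replacing each leaf $A$
by $x_A$ and each $\tilde o$ by $o$. The terms $X^y$ and $X^z$ are defined
likewise.

\subsection{Soundness for complex algebras}

A rule valid in $\mathbb A$ need not be valid in $\overline{\mathbb A}$, so the
direct reading is of no use in the completion. Instead, we evaluate formulas in
the complex algebra and structures in the underlying context.

\begin{lemma}\label{lem:sound}
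Let $\mathcal R$ be valid in the $\mathcal L$-context $\mathbb P=(S,T,I)$, and
let $A\vdash B$ have a derivation in $\mathrm D[\mathcal R]$. Then
$\mathbb P^+\models A\leq B$, provided that one of the following holds:
\begin{itemize}
\item[(i)] $\mathbb P=(\mathbb A,\mathbb A,\leq)$ for an $\mathcal L$-algebra
$\mathbb A$;
\item[(ii)] the derivation is cut-free, and no occurrence of a symbol of
$\mathcal F\cup\mathcal G$ in $A$ or $B$ has two identical arguments.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a valuation in $\mathbb P^+$. Let $X^\bullet\subseteq S$ be the set of
values taken by the term $X^x$ as each of its variables $x_C$ ranges over
$\val{C}$. Let $Y^\circ\subseteq T$ be the set of values taken by $Y^y$ as each
of its variables $y_C$ ranges over $\descr{C}$. Say that $X\vdash Y$ {\em
holds} if $X^\bullet\times Y^\circ\subseteq I$. For a formula $C$,
\[X\vdash C\text{ holds iff }X^\bullet\subseteq\val{C},\qquad
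C\vdash Y\text{ holds iff }Y^\circ\subseteq\descr{C}.\]
It suffices to show that every sequent of the derivation holds. The two
equivalences take care of identity, cut and the rules for the lattice
connectives.

For a structural inference, fix values for the leaves of the antecedent and of
the succedent of the conclusion. They determine values in $S$ for $\bar X$ and
in $T$ for $\bar Y$. If the premises hold, these values satisfy them, and the
validity of the rule gives the conclusion.

For $f(\bar C)$, put $U:=\{f(\bar a)\mid a_i\in\val{C_i}\}$, so that
$\descr{f(\bar C)}=U^\uparrow$. If each $X_i\vdash C_i$ holds, then
$\tilde f(\bar X)^\bullet\subseteq U\subseteq\val{f(\bar C)}$. This settles the
right rule. For the left rule it is enough to check that
$(\tilde f(\bar C)^\bullet)^\uparrow\subseteq U^\uparrow$. In case (ii), the
$C_i$ are distinct by the subformula property, so $\tilde f(\bar C)^\bullet=U$.
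In case (i), extensions are closed under finite joins. Given $\bar a$ with
$a_i\in\val{C_i}$, assign to $x_C$ the join of those $a_i$ for which $C_i=C$.
This yields an element of $\tilde f(\bar C)^\bullet$ above $f(\bar a)$, as
required. The rules for $\mathcal G$ are dual.\qed
\end{proof}

\subsection{Cut-free completeness}\label{ssec:complete}

Let $\mathbb W_{\mathcal R}$ be the $\mathcal L$-context in which both sides
are the set of structures, the operations are the structural connectives, and
$XIY$ iff $X\vdash Y$ has a cut-free derivation in $\mathrm D[\mathcal R]$. By
construction, $\mathcal R$ is valid in $\mathbb W_{\mathcal R}$. The next lemma
is the standard argument of semantic cut elimination \cite{Okada,GJ,GJLPT}.

\begin{lemma}\label{lem:okada}
If $\mathbb W_{\mathcal R}^+\models A\leq B$, then $A\vdash B$ has a cut-free
derivation in $\mathrm D[\mathcal R]$.
\end{lemma}
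\begin{proof}
Assign to each $p$ the concept with intension $\{p\}^\uparrow$. We show by
induction that $C\in\val{C}$ and $C\in\descr{C}$ for every formula $C$. For
variables and for $\top,\bot$, this follows from the axioms.

Let $C=C_1\wedge C_2$. If $Y\in\descr{C_i}$, then $C_iIY$, and hence $CIY$. So
$C\in\val{C_1}\cap\val{C_2}=\val{C}$. If $X\in\val{C}$, then $XIC_1$ and
$XIC_2$, and hence $XIC$. So $C\in\descr{C}$.

Let $C=f(C_1,\ldots,C_k)$. If $Y\in\descr{C}$, then
$\tilde f(C_1,\ldots,C_k)IY$, and hence $CIY$. So $C\in\val{C}$. If
$X_i\in\val{C_i}$ for all $i$, then $X_iIC_i$, and hence $\tilde f(\bar X)IC$.
So $C\in\descr{C}$. The remaining cases are dual.

Now $A\in\val{A}\subseteq\val{B}$ and $B\in\descr{B}$, and therefore $AIB$.\qed
\end{proof}

\begin{lemma}\label{lem:erase}
Let $X\vdash Y$ have a cut-free derivation in
$\mathrm D[\mathcal R(\mathsf V)]$, and let $\Gamma,\Delta$ be sets of
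formulas. Obtain $X'$ from $X$ by replacing each leaf outside $\Gamma$ by
$\tilde\bot$, and $Y'$ from $Y$ by replacing each leaf outside $\Delta$ by
$\tilde\top$. Then $X'\vdash Y'$ has a cut-free derivation in the same
calculus.
\end{lemma}
\begin{proof}
We treat the two sides in turn. By duality, it suffices to derive $X'\vdash Y$,
which we do by induction on the derivation. If the last inference is structural
or a right logical inference, then making the replacement in the antecedents of
its premises and conclusion gives an instance of the same rule. Otherwise $X$
is a formula, so $X'$ is $X$ or $\tilde\bot$. The scheme $\tilde\bot\vdash Y$
is a valid structural rule without premises.\qed
\end{proof}

\begin{proposition}\label{prop:complete}
If $\overline{\mathsf V}\models A\leq B$, then $A\vdash B$ has a cut-free
derivation in $\mathrm D[\mathcal R(\mathsf V)]$.
\end{proposition}
\begin{proof}
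Let $\mathbb W:=\mathbb W_{\mathcal R(\mathsf V)}$, with relation $I$. Let
$\mathbb B$ be the algebra of $\mathsf V$ presented by the generators $x_C$ and
$y_C$, for all formulas $C$, and the relations $X^x\leq Y^y$ for all $X,Y$ with
$XIY$. We claim that, conversely, $X^x\leq Y^y$ in $\mathbb B$ implies $XIY$.

Since congruence generation is finitary, there are finitely many pairs with
$X_iIY_i$ such that the quasi-inequality
\[X_1^x\leq Y_1^y\ \ \&\ \cdots\ \&\ \ X_m^x\leq Y_m^y
\quad\Rightarrow\quad X^x\leq Y^y\]
is valid in $\mathsf V$. Substitute $\bot$ for each $x_C$ not occurring in
$X^x$, and $\top$ for each $y_C$ not occurring in $Y^y$. The result is still
valid, and all its variables occur in its conclusion. So it is a rule of
$\mathcal R(\mathsf V)$. Instantiating $x_C$ and $y_C$ by $C$ gives an
inference with conclusion $X\vdash Y$, whose premises have cut-free derivations
by Lemma~\ref{lem:erase}. This proves the claim.

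Let $\mathbb S$ and $\mathbb T$ be the subalgebras of $\mathbb B$ generated by
the $x_C$ and by the $y_C$, respectively. The maps $X\mapsto X^x$ and
$Y\mapsto Y^y$ are homomorphisms onto $\mathbb S$ and $\mathbb T$, and $XIY$
iff $X^x\leq Y^y$. Hence taking inverse images gives an isomorphism
$(\mathbb S,\mathbb T,\leq)^+\cong\mathbb W^+$. By
Proposition~\ref{prop:pairs}, $\mathbb W^+$ embeds into a member of
$\overline{\mathsf V}$. So it validates $A\leq B$, and Lemma~\ref{lem:okada}
applies.\qed
\end{proof}

\subsection{Normal derivations}

\begin{lemma}\label{lem:normal}
If $A\vdash B$ has a cut-free derivation in $\mathrm D[\mathcal R(\mathsf V)]$,
then it has a normal one. If $\mathcal L$ is $n$-ary, the structural rules in
any normal derivation of $A\vdash B$ have width at most $n$.
\end{lemma}
\begin{proof}
Consider a maximal connected block of structural inferences, with conclusion
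$X\vdash Y$ and premises $X_i\vdash Y_i$ for $1\leq i\leq m$. Each premise is
an identity or the conclusion of a logical rule, so one of its sides is a
formula. Every leaf of $X_i$ is a leaf of $X$, and every leaf of $Y_i$ is a
leaf of $Y$. By composing the inferences of the block, we see that the
inequalities $X_i^x\leq Y_i^y$ together imply $X^x\leq Y^y$ in $\mathsf V$.
This implication is an anchored rule of $\mathcal R(\mathsf V)$, whose
variables stand for the distinct leaves of $X$ and of $Y$. Replacing each block
by one application of its rule gives a normal derivation.

Suppose that $\mathcal L$ is $n$-ary, and read a cut-free derivation of
$A\vdash B$ upwards. Structural rules and right logical rules add no new leaves
to the antecedent. The antecedent of a premise of a left logical rule is a
formula or has the form $\tilde f(\bar C)$. So every antecedent has at most $n$
distinct leaves, and dually so does every succedent. The bound on the width
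follows.\qed
\end{proof}

\subsection{Conservativity of the multi-type presentation}

It remains to turn normal derivations into Sahlqvist inequalities. The idea of
improving the shape of an axiom by writing a monotone operation as a diamond of
a box on one side, and as a box of a diamond on the other, comes from the
multi-type treatment of monotone modal logic \cite{CGPT}. Here we apply it to
the structures of a derivation, using the kernels of Section~\ref{sec:multi}.

\begin{proposition}\label{prop:conservative}
If $\mathsf V$ is closed, then it has a Sahlqvist presentation. If moreover
$\mathsf V$ is finitely based and $\mathcal L$ is finite, the presentation can
be chosen finite.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the set of all Sahlqvist inequalities valid in $\mathbb A^*$
for every $\mathbb A\in\mathsf V$. Since $(\mathbb A^*)_+=\mathbb A$, we only
need to show that $\mathbb H\models\Sigma$ implies $\mathbb H_+\in\mathsf V$.

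The following are valid in each $\mathbb A^*$, and are Sahlqvist with all
variables placed in $\bar p$. Here $z,w_1,\ldots,w_k$ are variables, not
necessarily distinct, $u_1,\ldots,u_k$ are terms, and $f\in\mathcal F$.
\begin{gather}
z^\flat\leq z\quad\text{and}\quad z\leq z^\flat,\label{eq:h1}\\
f^\tau(w_1,\ldots,w_k)\leq f(w_1,\ldots,w_k)^\flat,\label{eq:h2}\\
f(u_1,\ldots,u_k)^\flat\leq f^\tau(u_1^\flat,\ldots,u_k^\flat).\label{eq:h3}
\end{gather}
So they belong to $\Sigma$, as do their duals for $\sharp$ and $\mathcal G$.

Let $A\leq B$ be an axiom of $\mathsf V$. Since $\mathsf V$ is closed,
$A\vdash B$ has a normal derivation by Theorem~\ref{thm:completions}. Fix a
valuation in $\mathbb H_+$, and assign to each $z_C$ the value of $C$. For a
structure $X$, let $X^\flat$ and $X^\sharp$ be the resulting values of
$(X^z)^\flat$ and $(X^z)^\sharp$ in $\mathbb H$. By \eqref{eq:h1} and its dual,
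$C^\flat$ and $C^\sharp$ both equal the value of $C$, for every formula $C$.

We show by induction that $X^\flat\leq Y^\sharp$ for each sequent $X\vdash Y$
of the derivation. Identity and the rules for the lattice connectives are
immediate. The left rule for $f$ is handled by \eqref{eq:h2}, and the right
rule by \eqref{eq:h3} and the monotonicity of $f^\tau$. The rules for
$\mathcal G$ are dual.

Now consider a structural inference with conclusion $X\vdash Y$. By normality,
the variables of its anchored rule correspond to the distinct leaves of $X$ and
of $Y$. Translate each antecedent $X'$ of the inference as $((X')^z)^\flat$,
with the variables renamed to $\bar p$. Translate each succedent $Y'$ as
$((Y')^z)^\sharp$, with the variables renamed to $\bar q$. Build the inequality
\eqref{eq:shape} of the rule from these translations. It has the form
\[\Diamond_0\bigwedge_i\Box_i\big(p_i\wedge\theta_i(\bar q)\big)\ \leq\
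\Box'_0\bigvee_j\Diamond'_j\big(\eta_j(\bar p)\vee q_j\big),\]
and so it is Sahlqvist. It is valid in each $\mathbb A^*$ by
Lemma~\ref{lem:anchored}, and hence it holds in $\mathbb H$. Give $\bar p$ and
$\bar q$ the values of the leaves of $X$ and of $Y$. The induction hypothesis
gives $p_i\leq\theta_i(\bar q)$ and $\eta_j(\bar p)\leq q_j$, so the inequality
reduces to $X^\flat\leq Y^\sharp$.

At the root we obtain $A\leq B$ under the given valuation. Hence
$\mathbb H_+\in\mathsf V$.

If there are finitely many axioms, this argument uses only finitely many
members of $\Sigma$. We may then keep just these, together with the types and
adjoint pairs occurring in them or in the terms $f^\tau$, $g^\tau$,
$(X^z)^\flat$ and $(Y^z)^\sharp$ used above.\qed
\end{proof}

\end{document}
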